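# Residual Regret of No-regret Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under regret matching, or any other $l_p$-norm strategy, a positive regret vanishes in the long run but never reaches zero. We ask how much of it is left in period $t$ when all players follow such strategies. If play approaches a regular Shapley polygon, the average regrets, multiplied by $t/\log t$, converge in law to independent Gamma variables with explicit parameters. In contrast, a mixed rest point is never approached faster than $t^{-1/2}$, in any game. This bound comes from an exact identity: run backward, a no-regret dynamic is the no-regret dynamic of the game with negated payoffs. As an application, we show that regret matching in Jordan's game avoids the Nash equilibrium and converges to the cycle with probability one.

*Keywords:* Regret matching, no-regret dynamic, Shapley polygon, time reversal, squared Bessel process

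*JEL classification numbers:* C73, D83

## 1 Introduction

How much regret does a no-regret player actually have? Consider a player who chooses actions with probabilities proportional to her positive regrets (Hart and Mas-Colell, 2000). Whatever her opponents do, her expected average regret in period $t$ is at most of order $t^{-1/2}$. It is also known that her regret, once positive, stays positive forever (Hart and Mas-Colell, 2001). These two facts leave a wide range of possibilities when the opponents are not adversaries, but learners like herself.

Zapechelnyuk (2009) and Viossat and Zapechelnyuk (2013) relate the limits of such *no-regret dynamics* to invariant sets of the best-response dynamic, such as Nash equilibria and the periodic orbits known as Shapley polygons. In this paper we show that the residual regret depends sharply on which kind of limit is approached. Players who cycle forever end up with far less regret than players who learn a mixed equilibrium of a zero-sum game.

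Along a Shapley polygon on which players switch one at a time, the average regret is of order $(\log t)/t$, and we find its exact limit law. After rescaling, the regret of a player who uses the $l_p$-norm strategy is a squared Bessel process of dimension $2p$ in the time variable $\log t$. The game enters only through a scale factor, and the regrets of different players are asymptotically independent.

At a mixed rest point the picture is different. In every game, with probability one, no empirical frequency converges to an interior limit faster than $t^{-1/2}$. Consequently, the worst-case rate of regret matching is its actual rate in *every* zero-sum game whose value is not an entry of the payoff matrix.

The starting point is the observation behind Lemma 1 of Zapechelnyuk (2009): playing an action does not change the cumulative regret for that action. We show that it makes the discrete-time stochastic process exactly reversible, up to the sign of the payoffs, with an invariant measure that does not depend on the payoffs.

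The speed limit also helps to select among invariant sets. Approximation by the best-response dynamic cannot by itself exclude an unstable equilibrium (see Viossat and Zapechelnyuk, 2013, Section 3.4(e)). For the three-player game of Jordan (1993), we show that regret matching could converge to the equilibrium only faster than the speed limit allows. Hence it converges to the cycle almost surely.

Recent work on rates concerns deterministic versions of regret matching, in which players observe expected payoffs. Farina et al. (2023) exhibit slow convergence in a particular zero-sum game. For potential games, Anagnostides et al. (2025) bound convergence times, and Dewasurendra and Jayawardhana (2026) and Lin et al. (2026) show that cumulative regret is bounded. We know of no earlier limit law for regret along a cycle, and of no lower bound that applies to every game.

Mathematically, the closest work is Crane et al. (2011). For $p=2$ and integer states, a single change of action in our model turns out to be a traversal of one quadrant by their *simple harmonic urn*. They find its drift and its squared Bessel limit of dimension four, and note that a continuous-time version has a constant invariant measure. Our Lemma 3 extends their moment asymptotics to all $p>1$ and to real states, by a different argument. Time reversal of two-color urns appears in Kingman and Volkov (2003). Our invariant measure is also a stochastic counterpart of the volume preserved by the replicator dynamic (e.g., Hofbauer, 1996).

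## 2 Preliminaries

Let $\Gamma=(N,(A^i,u^i)_{i\in N})$ be a finite game with set of action profiles $A$. Denote by $a(t)$ the profile played in period $t$, by $z(t)\in\Delta(A)$ the empirical distribution of $a(1),\dots,a(t)$, and by $\mathbf 1_a$ the point mass at $a$. Functions on $A$ are extended linearly to $\Delta(A)$. The letter $C$ stands for constants that may change from line to line.

Put $r^i_k(a)=u^i(k,a^{-i})-u^i(a)$. Player $i$'s *cumulative regret* for action $k$ is
$$X^i_k(t)=\sum_{\tau\le t}r^i_k(a(\tau)).$$
Each player $i$ follows the *$l_{p_i}$-norm strategy* for some $1<p_i<\infty$. That is, in period $t+1$ she plays $k$ with probability proportional to $[X^i_k(t)]_+^{p_i-1}$, independently of the others. The case $p_i=2$ is *regret matching*.

As in Zapechelnyuk (2009), we fix an arbitrary history up to a period $t_0$ in which every player has a positive regret for some action. The process that follows is called a *no-regret dynamic*. We measure player $i$'s cumulative regret by
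$$\rho^i(t)=\big\|[X^i(t)]_+\big\|_{p_i}.$$
This is within a constant factor of $\max_kX^i_k(t)$, and equals it whenever she is not randomizing. The no-regret theorem of Hart and Mas-Colell (2001) states that
$$\rho^i(t)/t\to0\quad\text{with probability one.}\tag{1}$$

For regret matching we also use a standard estimate. The variables $\xi^i(t+1)=[X^i(t)]_+\cdot r^i(a(t+1))/\rho^i(t)$ are bounded martingale differences. Convexity and the inequality $\|[x+r]_+\|_2\le\|[x]_++r\|_2$ give
$$0\le\rho^i(t+1)-\rho^i(t)-\xi^i(t+1)\le \frac{C}{\rho^i(t)},\qquad \mathbb E_t\,\rho^i(t+1)^2\le\rho^i(t)^2+C,\tag{2}$$
where $\mathbb E_t$ is the expectation given the history up to $t$.

## 3 Time Reversal of No-regret Dynamics

For a profile $x=(x^i)_{i\in N}$ of regret vectors, define
$$c_a(x)=\prod_{i\in N}[x^i_{a^i}]_+^{p_i-1},\qquad \mu(x)=\sum_{a\in A}c_a(x),\qquad\Omega=\{x:\mu(x)>0\}.$$
The process $X(t)$ is a Markov chain. In state $x\in\Omega$, profile $a$ is played with probability $c_a(x)/\mu(x)$, and the state moves to $x+r(a)$.

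**Lemma 1** *For every $x$ and every $a\in A$, $c_a(x+r(a))=c_a(x)$.*

**Proof.** The function $c_a$ depends only on the coordinates $x^i_{a^i}$, and $r^i_{a^i}(a)=0$. □

In particular, the chain never leaves $\Omega$, which is the known persistence of positive regret. Let $-\Gamma$ be the game with payoffs $-u^i$. Denote by $\mathbb P^\Gamma_x(a_1,\dots,a_T)$ the probability that the chain started at $x$ plays the sequence $a_1,\dots,a_T$.

**Theorem 1** *Let $x_0,\dots,x_T\in\Omega$ satisfy $x_s=x_{s-1}+r(a_s)$. Then*
$$\mu(x_0)\,\mathbb P^{\Gamma}_{x_0}(a_1,\dots,a_T)=\mu(x_T)\,\mathbb P^{-\Gamma}_{x_T}(a_T,\dots,a_1).$$
*Moreover, the infinite measure $\mu(x)\,dx$ is invariant, whatever the payoffs.*

**Proof.** In $-\Gamma$, playing $a_s$ leads from $x_s$ to $x_{s-1}$. Thus the two sides are $\prod_sc_{a_s}(x_{s-1})$ and $\prod_sc_{a_s}(x_s)$, each divided by $\mu(x_1)\cdots\mu(x_{T-1})$. They are equal by Lemma 1. By the same lemma, for every measurable $f\ge0$,
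$$\sum_a\int c_a(x)f(x+r(a))\,dx=\sum_a\int c_a(x)f(x)\,dx=\int\mu(x)f(x)\,dx.\qquad□$$

## 4 Rest Points and Periodic Orbits

In this section we state our two main results. Their proofs are given in Section 5.

We begin with rest points. For a bounded sequence $(x_t)$, denote its upper logarithmic average by
$$\overline{\mathrm{av}}\;x_t=\limsup_{T\to\infty}\frac1{\log T}\sum_{t=t_0}^T\frac{x_t}t .$$
Note that $\liminf x_t\le\overline{\mathrm{av}}\;x_t$.

**Theorem 2** *Consider any no-regret dynamic in any game, and let $\phi:A\to\mathbb R\setminus\{0\}$. There is a constant $C$ such that for every $\varepsilon>0$*
$$\overline{\mathrm{av}}\;\mathbb P\Big(|\phi(z(t))|\le\frac\varepsilon{\sqrt t}\Big)\le C\varepsilon .$$
*In particular, $\limsup_t\sqrt t\,|\phi(z(t))|>0$ with probability one.*

Take $\phi$ to be the indicator of a set of profiles minus a constant $\theta\in(0,1)$. The theorem then says that the frequency of this set, for instance of one action of one player, cannot converge to $\theta$ faster than $t^{-1/2}$.

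**Corollary 1** *Let both players use regret matching in a zero-sum game whose value $v$ is not an entry of the payoff matrix. Then*
$$\overline{\mathrm{av}}\;\mathbb P\Big(\rho^1(t)+\rho^2(t)\notin\big[\varepsilon\sqrt t,\ \sqrt t/\varepsilon\big]\Big)\le C\varepsilon .$$

**Proof.** A best response earns a player at least her value. Hence $\rho^1(t)+\rho^2(t)\ge t\,|u^1(z(t))-v|$, and Theorem 2 applies with $\phi=u^1-v$. The upper bound follows from (2) and Markov's inequality. □

We now turn to periodic orbits. Under the *best-response dynamic* (BRD), $\dot z=\mathbf 1_a-z$ wherever $a$ is the unique profile of best responses to $z$.

**Definition 1** A simple closed polygon $\Pi\subset\Delta(A)$ with vertices $z_1,\dots,z_M$ is a *regular Shapley polygon* if there are profiles $a_j$ and numbers $\theta_j\in(0,1)$, with indices modulo $M$, such that:

(S1) $z_j=\theta_jz_{j-1}+(1-\theta_j)\mathbf 1_{a_j}$;

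(S2) $a_j$ is the only pure best-response profile on the open segment $(z_{j-1},z_j)$;

(S3) $a_j\ne a_{j+1}$, and these are the only pure best-response profiles at $z_j$.

By (S3), exactly one player, $i_j$, changes her action at $z_j$. Denote her gain by $d_j=u^{i_j}(a_{j+1})-u^{i_j}(a_j)$. It is positive by (S1) and (S2). The polygon is an orbit of BRD with period $L=-\sum_{j=1}^M\log\theta_j$. Define
$$\kappa_i=\frac{1}{(2p_i-1)L}\sum_{1\le j\le M:\ i_j=i}d_j ,$$
and let $\mathcal E$ be the event that $dist(z(t),\Pi)\to0$.

**Theorem 3** *Let $\Pi$ be a regular Shapley polygon with $\mathbb P(\mathcal E)>0$. Conditionally on $\mathcal E$,*
$$\Big(\frac{\rho^i(t)}{\log t}\Big)_{i\in N}\ \longrightarrow\ (\kappa_i\gamma_i)_{i\in N}\quad\text{in law},$$
*where the $\gamma_i$ are independent and $\gamma_i$ has density proportional to $x^{p_i-1}e^{-x}$ on $(0,\infty)$.*

*More generally, as $\lambda\to\infty$, the processes $s\mapsto\rho^i(\lfloor t_0e^{\lambda s}\rfloor)/\lambda$ converge jointly in law, locally uniformly in $s\ge0$, to $\kappa_iZ_i(s)$, where*
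$$dZ_i=p_i\,ds+\sqrt{2Z_i}\,dB_i,\qquad Z_i(0)=0,$$
*and the $B_i$ are independent Brownian motions.*

The process $2Z_i$ is a squared Bessel process of dimension $2p_i$, and $Z_i(1)$ has the law of $\gamma_i$. So the first statement follows from the second.

Under regret matching, stable polygons satisfy the hypothesis of the theorem for late initial histories close to them.

**Proposition 1** *Let all players use regret matching, and let a regular Shapley polygon $\Pi$ be asymptotically stable under BRD. Then $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$ and $dist(z(t_0),\Pi)\to0$.*

Finally, if $z(t)$ converges to a strict equilibrium, then by (1) only the equilibrium actions eventually have positive regret, and each $\rho^i(t)$ is eventually constant. Thus the cumulative regret of regret matching is bounded at strict equilibria, of order $\log t$ on regular polygons, and of order $\sqrt t$ in the games of Corollary 1.

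## 5 Proofs of the Main Results

**Proof of Theorem 2.** We show that the entropy of play relative to $\mu$ is increasing, and that its increments measure how much the last action profile differs in law from the next one. Since entropy grows at most logarithmically, the two are usually close. This leaves no room for the strong mean reversion that fast convergence would require. Entropy increments are used in a similar way for random walks by Benjamini et al. (2015).

Let $\pi_t(z)=\mathbb P(z(t)=z)$ and
$$h(t)=\mathbb E\log\frac{\mu(X(t))}{\pi_t(z(t))}.$$
The variable $z(t)$ takes at most $(t+1)^{|A|}$ values, and $\mu(X(t))$ is bounded by a polynomial in $t$. Hence $h(t)\le C\log(t+1)$.

Compare the law of $(z(t+1),a(t+1))$ with that of $(z(t+1),a(t+2))$. The first pair determines $z(t)$, and $z(t)$ determines $X(t)$. So the likelihood ratio at the realized first pair, with $a=a(t+1)$, is
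$$\frac{\pi_t(z(t))\,c_a(X(t))/\mu(X(t))}{\pi_{t+1}(z(t+1))\,c_a(X(t+1))/\mu(X(t+1))}.$$
The factors $c_a$ cancel by Lemma 1. The relative entropy of the two laws is therefore $h(t+1)-h(t)$, which is thus nonnegative. By Pinsker's inequality, their $l_1$-distance is at most $\sqrt{2(h(t+1)-h(t))}$.

Let $S(t)=t\phi(z(t))$, $e_t=\operatorname{sgn}\phi(a(t))$, and $b=\min_a|\phi(a)|$. For $\ell\ge\max_a|\phi(a)|$, let $g$ be the projection of $\mathbb R$ onto $[-2\ell,2\ell]$. Then
$$e_{t+1}\big(g(S(t+1))-g(S(t))\big)\ge b\,\mathbb 1\{|S(t)|\le\ell\}.$$
Sum over $T\le t<2T$. Up to two boundary terms, each at most $2\ell$, the left side adds up to $\sum_t(e_{t+1}-e_{t+2})\,g(S(t+1))$. Taking expectations, and using the $l_1$-bound and the Cauchy–Schwarz inequality, we obtain
$$b\sum_{t=T}^{2T-1}\mathbb P(|S(t)|\le\ell)\le2\ell\Big(2+\sqrt{2T(h(2T)-h(T))}\Big).$$
For large $T$ we may take $\ell=\varepsilon\sqrt{2T}$. This gives
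$$\sum_{t=T}^{2T-1}\frac1t\,\mathbb P\big(|S(t)|\le\varepsilon\sqrt t\big)\le C\varepsilon\big(1+h(2T)-h(T)\big),$$
with $C$ independent of $\varepsilon$. Summing over $T=2^j$ proves the first statement. By Fatou's lemma, the event $S(t)/\sqrt t\to0$ then has probability at most $C\varepsilon$ for every $\varepsilon$. □

**Proof of Theorem 3.** The proof has three steps. Step 1 shows that on $\mathcal E$ the players eventually change actions one at a time. Step 2 computes the effect of one such change on regret. Step 3 adds up these effects.

*Step 1.* Let $y_j$ be the midpoint of $[z_{j-1},z_j]$. With $i=i_j$, put
$$g_j(z)=u^i(a^i_{j+1},z^{-i})-u^i(a^i_j,z^{-i}).$$
This affine function vanishes at $z_j$ and equals $d_j$ at both $\mathbf 1_{a_j}$ and $\mathbf 1_{a_{j+1}}$. Hence, along $[z_{j-1},z_j]\cup[z_j,z_{j+1}]$, it is strictly increasing and smaller than $d_j$.

Given a period $T$ and an index $m$, set $\tau_m=T$. For $j\ge m$, let $\tau_{j+1}$ be the first $t>\tau_j$ with $g_j(z(t))\ge g_j(y_{j+1})$. Call the stage $[\tau_j,\tau_{j+1}]$ *clean* if it is finite and positive regret is confined to the actions of $a_j$ at its start, to those of $a_{j+1}$ at its end, and to those of $a_j$ and $a_{j+1}$ in between.

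**Lemma 2** *Almost surely on $\mathcal E$, there are $T$ and $m$ such that all stages are clean and $(\log\tau_j)/j\to L/M$.*

**Proof.** Choose a neighborhood $U_j$ of the arc $[y_j,z_j]\cup[z_j,y_{j+1}]$ with two properties. Its closure meets $\Pi$ only within $(z_{j-1},z_j]\cup[z_j,z_{j+1})$. Also, on $U_j$ every action outside $a_j$ and $a_{j+1}$ falls short of a best response by a fixed positive amount.

By (1), these actions have negative regret in all late periods with $z(t)\in U_j$. In such periods $a_j$ or $a_{j+1}$ is played next, so
$$(t+1)\big(d_j-g_j(z(t+1))\big)=t\big(d_j-g_j(z(t))\big).\tag{3}$$
Thus $g_j(z(t))$ increases toward $d_j$. On $\mathcal E$, the point $z(t)$ is within $o(1)$ of $\Pi$ and moves by steps of size $O(1/t)$, while $g_j$ is an increasing coordinate on $\Pi\cap\overline U_j$. Therefore a late trajectory that starts near the arc stays in $U_j$ until $g_j$ reaches $g_j(y_{j+1})$, and it is then within $o(1)$ of $y_{j+1}$. There, by (S2) and (1), only the actions of $a_{j+1}$ have positive regret. The arcs cover $\Pi$, so this provides $T$ and $m$, and cleanliness follows by induction.

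By (3),
$$\log\frac{\tau_{j+1}}{\tau_j}=\log\frac{d_j-g_j(y_j)}{d_j-g_j(y_{j+1})}+o(1).$$
The main term is the time that BRD takes from $y_j$ to $y_{j+1}$. These times add up to $L$ over one round. □

*Step 2.* In a clean stage, every player other than $i_j$ repeats her only action with positive regret, so her $\rho^i$ is constant. Let $\alpha$ and $\beta$ be player $i_j$'s cumulative regrets for her old and new actions. Write $p=p_{i_j}$, $d=d_j$ and $w(s)=[s]_+^{p-1}$. Then
$$(\alpha,\beta)\to\begin{cases}(\alpha,\beta+d)&\text{with probability } w(\alpha)/(w(\alpha)+w(\beta)),\\(\alpha-d,\beta)&\text{otherwise.}\end{cases}$$
A *switch* is this chain, started at $(x,y)$ with $x>0\ge y$ and stopped when $\alpha\le0$. Let $x'$ be the final value of $\beta$, let $\delta=x'-x$, and let $\varrho=([\alpha]_+^p+[\beta]_+^p)^{1/p}$.

**Lemma 3** *A switch ends with probability one. Uniformly in $y\le0$:*

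(i) *$\mathbb E\max|\varrho-x|^k\le C_k(1+x)^{k/2}$ for every $k\ge2$, where the maximum is over the switch. In particular, the same bound holds for $\mathbb E|\delta|^k$.*

(ii) *As $x\to\infty$, $\ \mathbb E\delta\to\dfrac{pd}{2p-1}$ and $\dfrac{\mathbb E\delta^2}{x}\to\dfrac{2d}{2p-1}$.*

**Proof.** By scaling, let $d=1$. Define
$$\Psi(s)=\sum_{j\ge0}w(s-j),\qquad\Psi_2(s)=\sum_{j\ge0}w(s-j)^2,\qquad W=\Psi(\alpha)+\Psi(\beta-1).$$
The two moves change $W$ by $w(\beta)$ and by $-w(\alpha)$, respectively. Hence $W$ is a martingale with initial value $W_0=\Psi(x)$. The sum of its squared increments so far is exactly
$$\Psi_2(x)-\Psi_2(\alpha)+\Psi_2(\beta-1).\tag{4}$$
Comparison with an integral gives
$$\Psi(s)-w(s)=\Psi(s-1)\le[s]_+^p/p\le\Psi(s),\tag{5}$$
and so $\Psi_2(s)\le w(s)\Psi(s)\le C\Psi(s)^{2-1/p}$.

Let $W^*$ be the maximum of $|W-W_0|$ over a fixed finite number of steps. Then (4) is at most $C(W_0+W^*)^{2-1/p}$. The Burkholder–Davis–Gundy and Jensen inequalities yield
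$$\|W^*\|_{L^k}\le C\big(W_0+\|W^*\|_{L^k}\big)^{1-1/(2p)}.$$
It follows that $\|W^*\|_{L^k}\le C(1+x)^{p-1/2}$, for any number of steps. In particular, $\beta$ is almost surely bounded. Since $\beta-\alpha$ rises by one at each step, the switch ends.

By (5), $|W-\varrho^p/p|\le2\varrho^{p-1}$. Together with $|\varrho^p-x^p|\ge|\varrho-x|\max(\varrho,x)^{p-1}$, this gives
$$|\varrho-x|\le C\big(1+(1+x)^{1-p}\,|W-W_0|\big),$$
which proves (i).

The martingale is bounded in $L^2$, so optional stopping and (4) give
$$\mathbb E\big[\Psi(x'-1)-\Psi(x)\big]=0,\qquad\mathbb E\big[(\Psi(x'-1)-\Psi(x))^2\big]=\Psi_2(x)+\mathbb E\Psi_2(x'-1).\tag{6}$$
As $s\to\infty$, the trapezoidal rule gives $\Psi(s)=s^p/p+(\tfrac12+o(1))s^{p-1}$, and $\Psi_2(s)\sim s^{2p-1}/(2p-1)$. Therefore
$$x^{1-p}\big(\Psi(x'-1)-\Psi(x)\big)=\delta+\frac{p-1}{2x}\,\delta^2-1+\epsilon_x,$$
where $\epsilon_x\to0$ in $L^2$. Indeed, on $\{|\delta|\le x/2\}$ the remainder is $O(|\delta|^3/x^2+|\delta|/x)+o(1)$, and by (i) the complementary event contributes less than any power of $1/x$.

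By (i), the right side differs from $\delta$ by a term bounded in $L^2$. So the second identity in (6) gives $\mathbb E\delta^2\sim2x/(2p-1)$. The first then gives $\mathbb E\delta\to1-\frac{p-1}{2p-1}=\frac p{2p-1}$. □

*Step 3.* Fix $T$ and $m$. Let $\mathcal E_{T,m}\subset\mathcal E$ be the event that the conclusion of Lemma 2 holds with these values.

To avoid conditioning on the future, we define an auxiliary sequence $(Y_j)_{j\ge m}$. Put $Y_m=(\rho^i(T))_{i\in N}$, and put $Y_j=(\rho^i(\tau_j))_{i\in N}$ as long as the stages are clean. In the first period in which a requirement of cleanliness fails, abandon the actual play. Complete the switch in progress, if any, with fresh randomization, and generate all later switches in the same way with $y=0$. (By (3), a stage cannot last forever without such a failure.)

Let $\mathcal G_j$ be the information at the start of stage $j$, and let $\mathcal G_\infty$ be generated by all $\mathcal G_j$. Given $\mathcal G_j$, the vector $Y_{j+1}$ is obtained from $Y_j$ by a switch in coordinate $i_j$. On $\mathcal E_{T,m}$, the sequence $Y_j$ records the actual regrets.

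**Lemma 4** *If $\kappa_i>0$, then $Y^i_j\to\infty$ with probability one.*

**Proof.** We first show that $Y^i_j$ is unbounded. In a switch, let $y^*\in(0,d]$ be the first positive value of $\beta$. It is known at the start, and $x'\ge y^*$. On the event that $Y^i_j\le K$ for all $j$, we must have $y^*\le2x$ in infinitely many of $i$'s switches.

In each of these, the draw at $(x,y^*)$ raises $\beta$ with probability at least $1/(1+2^{p-1})$, and then $x'>\min_jd_j$. From any $x>\min_jd_j$, the probability that all draws raise $\beta$ until it exceeds $K$ is bounded away from zero. Two applications of the conditional Borel–Cantelli lemma show that the event is null.

Next we use the method of Lamperti (1960). Fix $0<\nu<p-1$. By Lemma 3 and Taylor's formula,
$$\mathbb E(1+x')^{-\nu}-(1+x)^{-\nu}=\frac{\nu d}{2p-1}\big(\nu+1-p+o(1)\big)x^{-\nu-1}.$$
This is negative for all $x>K$ if $K$ is large. By optional stopping, the probability of ever returning from $x>K$ to $(0,K]$ is at most $\big(\frac{1+K}{1+x}\big)^\nu$. Together with unboundedness, this proves the lemma. □

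Let $Y^\lambda(s)=Y_{m+\lfloor\lambda sM/L\rfloor}/\lambda$. By Lemmas 3 and 4, the following hold on bounded time intervals, up to the exit of $Y^\lambda$ from any bounded set:

(a) the compensator of coordinate $i$ is $p_i\kappa_is+o(1)$, uniformly in probability;

(b) the predictable variation of its martingale part is $2\kappa_i\int_0^sY^{\lambda,i}+o(1)$, uniformly in probability;

(c) the predictable covariations are zero, since only one coordinate moves at a time;

(d) the expected sum of the fourth powers of the jumps is $O(1/\lambda)$, and the jumps of the processes in (a) and (b) vanish uniformly.

These are the conditions of the diffusion approximation theorem (Ethier and Kurtz, 1986, Ch. 7, Theorem 4.1). It asserts convergence in law to the diffusion with these drift and variance coefficients, provided that the coefficients are continuous and the diffusion is unique in law. Square-root diffusions have both properties. Hence $Y^\lambda$ converges in law to $(\kappa_iZ_i)_{i\in N}$.

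Finitely many initial stages do not affect this argument. So the same convergence holds conditionally on any event of positive probability in any $\mathcal G_j$. By approximation it holds conditionally on any such event in $\mathcal G_\infty$, and hence on any such event of the actual play that is contained in $\mathcal E_{T,m}$.

On $\mathcal E_{T,m}$, period $\lfloor t_0e^{\lambda s}\rfloor$ belongs to stage $\lambda sM/L+o(\lambda)$, locally uniformly in $s$; periods before $T$ are negligible. By Lemma 3(i) with $k=4$ and a union bound, the largest change of $\rho^i$ within one of $O(\lambda)$ stages is $o(\lambda)$ in probability. As the limit is continuous, $\rho^i(\lfloor t_0e^{\lambda s}\rfloor)/\lambda$ has the same limit as $Y^{\lambda,i}(s)$, jointly in $i$. Finally, by Lemma 2, $\mathcal E$ is, up to a null set, a countable disjoint union of events each contained in some $\mathcal E_{T,m}$. This proves Theorem 3. □

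**Proof of Proposition 1.** Along $\Pi$, each player's maximal average regret is periodic and decays under BRD like $e^{-s}$, so it is zero. Hence $\rho^i(t_0)/t_0\to0$. By (2), $\rho^i(t)^2/t^2+C/t$ is a supermartingale. So for every $\eta>0$, with probability tending to one, $\rho^i(t)\le\eta t$ for all $i$ and all $t\ge t_0$.

Consider such a path, with $\eta$ small. While $z(t)\in U_j$, the profile played is $a_j$ or $a_{j+1}$, and it is the best response unless $|tg_j(z(t))|<\rho^{i_j}(t)$. By (3), $tg_j(z(t))$ rises by $d_j$ per period, so a stage has only $O(1+\max\rho^{i_j})$ exceptional periods. Thus the points $z(\tau_{m+kM})$, $k\ge0$, follow the continuous return map of BRD near $y_m$ with errors of size $O(\eta+1/t_0)$. By (1), the errors also tend to zero. A sequence with small and vanishing errors that starts near an asymptotically stable fixed point converges to it. Hence $\mathcal E$ occurs. □

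## 6 Jordan's Game

We conclude with a game in which the limit law holds without conditioning. There are three players, indexed modulo 3, each with actions $+1$ and $-1$. Player $i$ receives 1 if $a^i\ne a^{i-1}$ and 0 otherwise. Up to relabeling, this is the game of Jordan (1993). In its unique Nash equilibrium all players mix uniformly. BRD also has a hexagonal orbit $\Pi$ (Gaunersdorfer and Hofbauer, 1995), with profiles
$$(+,-,+)\to(-,-,+)\to(-,+,+)\to(-,+,-)\to(+,+,-)\to(+,-,-).$$
It is regular, with $d_j=1$ and $\theta_j=1/\omega$, where $\omega=(1+\sqrt5)/2$. We recover these facts in Lemma 5.

**Theorem 4** *Let all players use regret matching in Jordan's game. From every initial history in which each player has a positive regret, $dist(z(t),\Pi)\to0$ with probability one. Moreover, the three variables*
$$9\log\omega\cdot\frac{\rho^i(t)}{\log t}$$
*converge in law to independent variables with density $xe^{-x}$.*

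Let $D_i(t)=X^i_{+1}(t)-X^i_{-1}(t)=-\sum_{\tau\le t}a^{i-1}(\tau)$, and let $\|\cdot\|$ be the maximum norm. A direct computation gives
$$\mathbb E_t\,a^i(t+1)=f\big(D_i(t)/\rho^i(t)\big),\qquad f(s)=\begin{cases}s/\sqrt{2-s^2},&|s|\le1,\\ \operatorname{sgn}s,&|s|>1.\end{cases}$$
The scaling limits of $D$ will be Lipschitz solutions of
$$\dot x_{i+1}=-v_i,\qquad v_i\in F_i(x_i)\quad\text{almost everywhere},\tag{7}$$
for some constants $\bar\rho_i\ge0$. Here $F_i(s)=f(s/\bar\rho_i)$ if $\bar\rho_i>0$. If $\bar\rho_i=0$, then $F_i$ is the sign function, with $F_i(0)=[-1,1]$. In either case $v_ix_i>0$ whenever $x_i\ne0$.

**Lemma 5** (i) *The only bounded solution of (7) on $\mathbb R$ is zero.*

(ii) *Let all $\bar\rho_i=0$, and let $x$ be a nonzero solution on $[0,\infty)$ with $x(0)=0$. Then there is $s_0\geq 0$ such that $x=0$ on $[0,s_0]$ and $\|x(s)\|\ge(s-s_0)/5$ for $s>s_0$. If $s_0=0$, the time averages of $\mathbf 1_{\operatorname{sgn}x}$ over $[0,s]$ trace $\Pi$.*

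**Proof.** (i) It suffices to find a continuous function $V(x)$ that is nondecreasing along solutions and is constant along no bounded solution on $\mathbb R$ other than zero. Indeed, the limits of time shifts of a bounded solution toward $\pm\infty$ are solutions with constant $V$, hence zero. Then $V$ has the same limit at both ends, so it is constant.

Suppose some $\bar\rho_i$ is positive, say $\bar\rho_3>0$. Put $V=\int_0^{x_1}F_1-x_2F_3(x_3)$. Almost everywhere,
$$\dot V=F_3'(x_3)\,x_2v_2\ge0,$$
where $F_3'$ is positive on $(-\bar\rho_3,\bar\rho_3)$ and is taken to be zero elsewhere. Consider a bounded solution with constant $V$. The open set $\{s:|x_3(s)|<\bar\rho_3\}$ is nonempty, since otherwise $x_1$ would be unbounded. On each of its components $x_2=0$. By (7), this gives successively $v_1=0$, $x_1=0$, $v_3=0$ and $x_3=0$. So the component has no finite endpoint, and $x\equiv0$.

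Now suppose all $\bar\rho_i=0$. Put $V=-(x_1x_2+x_2x_3+x_3x_1)$, so that
$$\dot V=\sum_i\big(|x_i|+v_{i+1}x_i\big)\ge0.$$
Almost everywhere on $\{x_i=0\}$ we have $\dot x_i=0$, and hence $x_{i-1}=0$. So at almost every time, either $x=0$ or no coordinate vanishes. In the latter case two adjacent coordinates have the same sign, and $\dot V>0$.

(ii) Let $s_0$ be the last time at which this second function $V$ is zero. Then $x=0$ up to $s_0$. Afterwards $V>0$, so $x$ has both a positive and a negative coordinate.

Suppose $x_i$ vanishes at some time after $s_0$, and put $(\alpha,\beta)=(|x_{i+1}|,|x_{i+2}|)$. By (7), $x_i$ crosses zero, after which $|x_{i+1}|$ falls and the other two moduli grow, all at unit speed. The next crossing is that of $x_{i+1}$. It comes $\alpha$ units of time later, with the new pair $(\alpha+\beta,\alpha)$.

Crossings accumulate at $s_0$. Otherwise, just after $s_0$ we would have $\operatorname{sgn}x_{i+1}=-\operatorname{sgn}x_i$ for all three $i$, which is impossible. Going back one crossing multiplies $\alpha-\omega\beta$ by $-\omega$, while $(\alpha,\beta)\to0$. Hence $\alpha=\omega\beta$ at every crossing.

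Thus the pair is multiplied by $\omega$ at each crossing, and the crossing with pair $(\alpha,\beta)$ occurs at time $s_0+\omega\alpha$. Until the next one, $\|x(s)\|\ge\beta\ge(s-s_0)/\omega^3$, and $\omega^3<5$. The signs run through the six profiles listed above. If $s_0=0$, successive crossing times have ratio $\omega$, which is (S1) with $\theta_j=1/\omega$. Since $x_i(s)/s$ is player $i$'s payoff difference against the time average, (S2) and (S3) hold as well. □

**Proof of Theorem 4.** We first show that either $dist(z(t),\Pi)\to0$ or $D(t)=o(t)$. We then exclude the second case by Theorem 2. Sequences are interpolated linearly.

*Step 1.* Player $i$ plays $\operatorname{sgn}D_i(t)$ whenever $|D_i(t)|\ge\rho^i(t)$. So by (1), for every sequence $t_k\to\infty$, a subsequence of the functions $s\mapsto D(t_ks)/t_k$ converges locally uniformly to a solution $x$ of (7) with all $\bar\rho_i=0$ and $x(0)=0$. Put $q(t)=\|D(t)\|/t$.

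If $\liminf q>0$, every such limit has $s_0=0$. Along the subsequence, $z(t_k)\to\int_0^1\mathbf 1_{\operatorname{sgn}x(s)}\,ds\in\Pi$. Hence $dist(z(t),\Pi)\to0$.

Suppose that $\liminf q=0<\limsup q$, and fix $0<\varepsilon<\min(1/5,\limsup q)$. There are $t_k<t_k'$ with $t_k\to\infty$, $q(t_k)\to\varepsilon$, $q\le\varepsilon$ on $(t_k,t_k']$, and $q(t'_k)\to0$. The limit $x$ is nonzero at $s=1$, and hence at all later times. Therefore $t'_k/t_k\to\infty$, and $\|x(s)\|\le\varepsilon s$ for all $s\ge1$. This contradicts Lemma 5(ii).

*Step 2.* Fix $\varepsilon,K>0$. We claim that, almost surely on the event $D(t)=o(t)$, only finitely many $t$ satisfy
$$\|D(t)\|>\varepsilon\sqrt t\qquad\text{and}\qquad\max_i\max_{\tau\le2t}\rho^i(\tau)\le K\sqrt t.\tag{8}$$

Consider the bounded martingale differences $\xi^i(\tau+1)$ and $a^i(\tau+1)-\mathbb E_\tau a^i(\tau+1)$. By Azuma's inequality and the Borel–Cantelli lemma, we may assume that their sums over every interval of length $\ell$ in $[t_0,2t]$ are $O(\sqrt{\ell\log t})$.

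Suppose (8) holds for infinitely many $t$. We rescale around a nearly maximal point, as is usual in blow-up arguments (e.g., Poláčik et al., 2007). Let $\eta=4\max_{\tau\le2t}\|D(\tau)\|/t$, which tends to zero. Let $t'$ maximize $\|D(\tau)\|-\eta|\tau-t|$ over the periods in $[t/2,2t]$, and put $\sigma=\|D(t')\|$. Then
$$\varepsilon\sqrt t<\sigma=o(t),\qquad|t'-t|\le t/4,\qquad\|D(\tau)\|\le\sigma+\eta|\tau-t'|\ \text{ for these periods }\tau.$$
The functions $s\mapsto D(t'+\sigma s)/\sigma$ and $s\mapsto\rho^i(t'+\sigma s)/\sigma$ are uniformly Lipschitz, and the latter are at most $K/\varepsilon$ for $|s|\le t/(4\sigma)$. Along a subsequence they converge locally uniformly on $\mathbb R$.

On this scale the martingale terms vanish, because $\sqrt{\sigma\log t}=o(\sigma)$. By (2), the limit of $\rho^i$ is locally constant wherever it is positive, so it is a constant $\bar\rho_i$. The limit $x$ of $D$ therefore solves (7), with $\|x(s)\|\le1=\|x(0)\|$ for all $s$. This contradicts Lemma 5(i) and proves the claim.

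By (2) and Doob's inequality, the second condition in (8) fails with probability at most $C/K^2$. Fatou's lemma and Theorem 2, applied with $\phi(a)=-a^3$, now give
$$\mathbb P\big(D(t)=o(t)\big)\le\liminf_t\mathbb P\big(|D_1(t)|\le\varepsilon\sqrt t\big)+\frac C{K^2}\le C\varepsilon+\frac C{K^2}.$$
As $\varepsilon$ and $K$ are arbitrary, $\mathbb P(\mathcal E)=1$. Each player switches twice per round and $L=6\log\omega$, so Theorem 3 applies with $\kappa_i=1/(9\log\omega)$. □

Lemma 5(i) is special to Jordan's game. We have not proved its analogue for Shapley's $3\times3$ game, where Theorem 3 remains conditional on convergence to the polygon. Nor does Theorem 3 cover polygons on which several players switch at once.
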